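# Exact minimax constants and the inefficiency of orthogonal series for Hermite and Laguerre density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider densities on $\mathbb R^d$ or $\mathbb R_+^d$ whose Hermite or Laguerre coefficients lie in an ellipsoid with weights $\exp(W(k))$, for example $W(k)=ck^r$. We determine the minimax integrated squared risk, including its constant. The best orthogonal series estimator is efficient if $W$ is sublinear, and only then. If $W(k)\sim\beta k$, its efficiency is an explicit function of $\beta$, and if $W$ is superlinear it equals $2^{-d/2}$. Changing the orthonormal basis, using a convolution kernel, or aggregating the series estimators with oracle weights does not remove this loss. We attain the minimax constant by oblique projections, and we give one data-driven aggregate that attains it on all these ellipsoids at once.

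## 1 Introduction

We wish to estimate a density $f$ with unbounded support from an i.i.d. sample $X_1,\dots,X_n$. A standard method, which goes back to Čencov (1962) and Schwartz (1967), expands $f$ in an orthonormal basis. We treat the Hermite case **[H]**, where $A=\mathbb R^d$, and the Laguerre case **[L]**, where $A=(0,\infty)^d$. Let $\varphi_j$, $j\in\mathbb N_0^d$, be the tensor products of the Hermite or Laguerre functions. Write $\|\cdot\|$ for the norm of $L^2(A)$, $a_j(f):=\langle f,\varphi_j\rangle$ and $|j|:=j_1+\dots+j_d$. The orthogonal series estimator (OSE) is
$$\hat f_k:=\sum_{|j|<k}\hat a_j\varphi_j,\qquad \hat a_j:=\frac1n\sum_{i=1}^n\varphi_j(X_i).$$
For $d=1$ its variance has order $\sqrt k/n$ (Comte and Genon-Catalot, 2018). Its bias decays exponentially for mixtures of Gaussian or gamma densities (Belomestny et al., 2019; Comte and Genon-Catalot, 2015).

Brenner Miguel and Johannes (2020) study, for $d=1$, aggregates $\hat f_w=\sum_kw_k\hat f_k$ whose data-driven weights are designed to imitate the best OSE. They prove rate optimality on Sobolev ellipsoids. On exponential ellipsoids they give upper bounds only, and their bound for the aggregate is never of smaller order than $(\log n)/n$. We ask whether the best OSE is the right estimator to imitate on these ellipsoids.

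Known results suggest that it should be. On classes defined by exponential decay of the Fourier transform, linear Fourier estimators attain the exact minimax constant (Golubev and Levit, 1996; Schipper, 1996), and this can be done adaptively (Efromovich, 2008, Theorem 5.2). For Gaussian location mixtures they attain the minimax rate $(\log n)^{d/2}/n$ (Kim, 2014; Kim and Guntuboyina, 2022).

We show that the answer is negative once the coefficients decay geometrically. The sampling noise at $x$ has variance proportional to $f(x)$, so the tails are observed with high absolute precision. For geometric or faster decay this precision also reduces the leading term of the risk in the centre. Orthogonal projection ignores it. The remedy is to project in $L^2(1/q)$, where $q$ is the envelope of the class, onto a space of suitably dilated basis functions.

Several of our tools have precedents. Weighted projection estimators appear in Čencov (1962), and one limit of our family is the classical Gram–Charlier series. Kim (2014) and Polyanskiy and Wu (2021) obtain lower bounds for mixtures, up to constants, from dilated Hermite or Laguerre functions adapted to a base density. Do and Dao (2026) improve the approximation error in moment recovery by matching a Hermite expansion to the tails of the class. To our knowledge, the exact constants below and the resulting inefficiency are new, also for $d=1$.

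Section 2 determines the minimax risk. Section 3 shows what aggregation of OSEs cannot achieve and constructs an adaptive efficient aggregate. Section 4 evaluates the constants. The main arguments are in the text, and the supporting lemmas and remaining proofs are in Appendices A to C.

## 2 Minimax theory

The two cases are treated together with the following notation.

| | $u(x)$ | $\omega(x)$ | $\nu$ | $\varphi_j^\sigma(x)$, $\sigma>0$ |
|---|---|---|---|---|
| **[H]** | $\sum_i x_i^2/2$ | $1$ | $2$ | $\sigma^{d/4}\varphi_j(\sqrt\sigma x)$ |
| **[L]** | $\sum_i x_i$ | $\prod_i x_i^{-1/2}$ | $4$ | $\sigma^{d/2}\varphi_j(\sigma x)$ |

Put $q_t:=e^{-tu}$. The orthonormal functions $\varphi_j^\sigma$, $|j|<k$, span
$$S_k^\sigma=\{p\,q_\sigma: p\text{ a polynomial of degree}<k\}.$$
The projection onto this space has kernel $K_k^\sigma(x,y):=\sum_{|j|<k}\varphi_j^\sigma(x)\varphi_j^\sigma(y)$. We omit $\sigma$ when it equals one. Constants $C$ may depend on fixed parameters, but not on $n$, $k$, $j$ or $x$.

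**Assumption.** The function $W:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, $W(0)=0$, and $W$ is regularly varying at infinity with index $r>0$. The limit $\beta:=\lim_{k\to\infty}W(k)/k\in[0,\infty]$ exists.

Let $\|g\|_W^2:=\sum_je^{W(|j|)}a_j(g)^2$, and let $|g|_W^2$ be the same sum over $j\ne0$. For $L>0$ we consider
$$\mathcal D:=\{f: f\text{ is a density on }A,\ |f|_W^2\le L\}.$$
For $d=1$ this is the ellipsoid of Brenner Miguel and Johannes (2020) with weight sequence $e^{-W(k)}$, without their moment condition.

Throughout, $\mathcal U$ is a non-empty subset of $\mathcal D$ that is relatively open for the $L^2$-distance. Thus $\mathcal U=\mathcal D$ gives global statements and small balls give local ones. We set
$$v(f):=\int f\omega,\qquad v(\mathcal U):=\sup_{f\in\mathcal U}v(f).$$
By Lemma A.1, $v$ is bounded and continuous on $\mathcal D$. In case **[H]** it equals one.

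Define
$$k_n:=\lceil W^{-1}(\log n)\rceil,\qquad \mathcal R_n:=c_d\,\frac{k_n^{d/2}}n,\qquad c_d:=\frac{(2\pi)^{-d/2}}{\Gamma(1+d/2)}.$$
For $d=1$ this is $\mathcal R_n=\sqrt{2k_n}/(\pi n)$. Regular variation gives
$$k_n=(\log n)^{1/r+o(1)},\qquad W(m)\sim\lambda^r\log n\quad\text{whenever } m\sim\lambda k_n,\ \lambda>0.\tag{2.1}$$

For $0<b<\infty$ let
$$t_b:=\tanh(b/\nu),\qquad\sigma_b:=\tfrac12\sqrt{2-t_b^2},\qquad b':=\nu\operatorname{artanh}\frac{t_b}{2\sigma_b},\qquad \mathcal E(b):=\frac{\sigma_b\,b}{b'}.\tag{2.2}$$
The function $\mathcal E$ extends continuously to $[0,\infty]$, with $\mathcal E(0)=1$ and $\mathcal E(\infty)=1/2$.

**Theorem 2.1.** *As $n\to\infty$,*
$$\inf_{\tilde f}\sup_{f\in\mathcal U}\mathbb E_f\|\tilde f-f\|^2\sim\mathcal E(\beta)^{d/2}\,v(\mathcal U)\,\mathcal R_n,$$
*where the infimum is over all estimators. In contrast, $\sup_{f\in\mathcal U}\mathbb E_f\|\hat f_{k_n}-f\|^2\sim v(\mathcal U)\,\mathcal R_n$.*

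**Remark 2.2.** With $t=t_b$, the identity $\operatorname{artanh}t=t\int_0^1(1-t^2s^2)^{-1}ds$ gives
$$\mathcal E(b)=\int_0^1\frac{ds}{1-t^2s^2}\bigg/\int_0^1\frac{ds}{1-t^2(1+s^2)/2}.$$
For $s<1$ we have $\frac12(1-t^2s^2)<1-t^2(1+s^2)/2<1-t^2s^2$. Hence $1/2<\mathcal E(b)<1$. For $W(k)=ck^r$, the efficiency of the OSE is therefore $1$ if $r<1$, $\mathcal E(c)^{d/2}$ if $r=1$, and $2^{-d/2}$ if $r>1$.

The constants (2.2) come from the next lemma, proved in Appendix A. It says that a geometric ellipsoid, divided by the square root of its envelope, is a geometric ellipsoid in a dilated basis. Write
$$\|g\|_{b,\sigma}^2:=\sum_je^{b|j|}\langle g,\varphi_j^\sigma\rangle^2,\qquad \|g\|_b:=\|g\|_{b,1}.$$

**Lemma 2.3.** *Let $0<b<\infty$ and $q=q_{t_b}$.*

*(i) We have $|g|\le C(1+1/b)^{d/2}\|g\|_b\,q$ pointwise, where $C$ depends only on $d$.*

*(ii) There is $C_b\in(0,\infty)$ such that $\|g/\sqrt q\|_{b',\sigma_b}=C_b\|g\|_b$, and one side is finite if and only if the other is.*

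**Upper bound.** For $t\in[0,1]$ and $\sigma>0$ we define the *tilted estimator*
$$\hat f_{t,\sigma,k}(x):=\frac1n\sum_{i=1}^n\sqrt{\frac{q_t(x)}{q_t(X_i)}}\;K_k^\sigma(x,X_i).\tag{2.3}$$
The choice $(t,\sigma)=(0,1)$ gives the OSE. In case **[H]**, the choice $(1,1/2)$ gives the Gram–Charlier series with empirical moments. Let $\Theta$ consist of the pairs $(t,1-t/2)$ and $(t,\frac12\sqrt{2-t^2})$ with $t\in[0,1)$ a dyadic rational.

**Proposition 2.4.** *For each $\varepsilon>0$ there are $(t,\sigma)\in\Theta$ and $\lambda>0$ such that, with $k=\lceil\lambda k_n\rceil$ and for all large $n$,*
$$\mathbb E_f\|\hat f_{t,\sigma,k}-f\|^2\le\big(\mathcal E(\beta)^{d/2}v(f)+\varepsilon\big)\mathcal R_n\qquad\text{for all }f\in\mathcal D.$$

*Proof.* We begin with the OSE, for any $\beta$. Let $f_k$ be the orthogonal projection of $f$ onto $S_k$. Then $\|f-f_{k_n}\|^2\le L/n$, and the integrated variance of $\hat f_k$ is $n^{-1}\big(\int K_k(x,x)f(x)dx-\|f_k\|^2\big)$. Lemmas A.1 and A.2 and dominated convergence give
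$$\mathbb E_f\|\hat f_{k_n}-f\|^2=(v(f)+o(1))\mathcal R_n\quad\text{uniformly on }\mathcal D.\tag{2.4}$$
This settles the case $\beta=0$.

Now fix $t>0$ and $\sigma$, write $q=q_t$, and suppose that $f\le Cq$. By Lemma A.2(ii),
$$\Psi_k(y):=k^{-d/2}\int K_k^\sigma(x,y)^2q(x)\,dx\longrightarrow c_d\sigma^{d/2}\omega(y)q(y)$$
for each $y$. The integrals $\int\Psi_k=k^{-d/2}\int K_k^\sigma(x,x)q(x)dx$ converge to the integral of this limit, by dominated convergence. By Scheffé's lemma, $\Psi_k$ converges in $L^1$.

The integrated variance of (2.3) is at most $n^{-1}k^{d/2}\int\Psi_kf/q$. Its mean is $\sqrt q$ times the orthogonal projection of $f/\sqrt q$ onto $S_k^\sigma$. Since $q\le1$ and $f/q\le C$, we obtain, uniformly in such $f$ as $k\to\infty$,
$$\mathbb E_f\|\hat f_{t,\sigma,k}-f\|^2\le\operatorname{dist}(f/\sqrt q,S_k^\sigma)^2+(v(f)+o(1))\,c_d\frac{(\sigma k)^{d/2}}n.\tag{2.5}$$

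Take $t=t_b$ dyadic with $0<b<\beta$. Then $\|f\|_b$ is bounded on $\mathcal D$, so $f\le Cq$ by Lemma 2.3(i). It remains to make the first term of (2.5) of order $O(1/n)$ while $\sigma\lambda$ is close to $\mathcal E(\beta)$.

If $\beta<\infty$, take $\sigma=\sigma_b$ and $\lambda>\beta/b'$. By Lemma 2.3(ii), the first term is at most $Ce^{-b'k}=O(1/n)$. Let $b\uparrow\beta$ and $\lambda\downarrow\beta/b'$.

If $\beta=\infty$, take $\sigma=1-t/2$ and $\lambda>1$. Then $f_k/\sqrt q\in S_k^\sigma$. By Lemma 2.3(i) and (2.1), the first term is at most
$$C\|f-f_k\|_b^2\int q\le C\sup_{l\ge k}e^{bl-W(l)}=O(1/n).$$
Let $t\uparrow1$ and $\lambda\downarrow1$. ∎

**Lower bound.** The perturbations we need are entire functions, so their negative parts must be controlled on all of $A$. Call a sequence of sets of functions $\mathcal G_n$ *negligible* if there are functions $G_n\ge0$ such that
$$|g|\le G_n\ \text{ for all }g\in\mathcal G_n,\qquad \|G_n\|_W+\sup_{g\in\mathcal G_n}\|g\|_W\to0.$$

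*Proof of Theorem 2.1.* In view of Proposition 2.4 and (2.4), only the minimax lower bound remains. Fix $f^*\in\mathcal U$ and $\varepsilon\in(0,1/2)$. Choose $t$, $\sigma$ and integers $m=m_n$ as follows, where $b>\beta$ is arbitrary:
$$\begin{array}{llll}
\beta=0:&t=t_b,&\sigma=1-t/2,&m\sim(1-\varepsilon)k_n;\\
0<\beta<\infty:&t=t_b,&\sigma=\sigma_b,&m\sim(1-\varepsilon)k_n\beta/b';\\
\beta=\infty:&t=1,&\sigma=1/2,&m\sim(1-\varepsilon)k_n.
\end{array}\tag{2.6}$$
Put $q=q_t$, $\mathcal V:=\sqrt q\,S_m^\sigma$ and $\delta_n:=n^{\eta-1/2}$. By Lemma B.2, for small $\eta>0$ the sets
$$\mathcal G_n:=\{g\in\mathcal V:\|g/\sqrt q\|\le\delta_n\}$$
are negligible. Moreover $\|q\|_W<\infty$, by Lemma A.3 if $\beta<\infty$, and because $q_1$ is a multiple of $\varphi_0$ otherwise.

Let $f_o\ge(1-\varepsilon)f^*+cq$ be the density given by Lemma B.1 with $Q=q$. Let $f_n$ be the density proportional to $f_o+2G_n/\varepsilon$. For large $n$, every $g\in\mathcal G_n$ with $\int g=0$ satisfies
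$$|g|\le\varepsilon f_n,\qquad f_n+g\in\mathcal U,\qquad f_n+g\ge(1-\varepsilon)^2f_o.\tag{2.7}$$

Fix $\Lambda>0$ and put $\bar f:=\min(f_o,\Lambda q)$. Then $q/\bar f$ is bounded and continuous. Equip $\mathcal V$ with the inner product $\int gh/\bar f$. By simultaneous diagonalisation, it has an orthonormal basis $\psi_0,\dots,\psi_D$ such that $\psi_1,\dots,\psi_D$ have integral zero and are also orthogonal in $L^2(A)$. Here $D\le m^d$.

Let $\tau:=\delta_n(\Lambda m^d)^{-1/2}$, so that $n\tau^2\to\infty$. For $\theta\in[-\tau,\tau]^D$, the function $g_\theta:=\sum_{i=1}^D\theta_i\psi_i$ satisfies $\|g_\theta/\sqrt q\|^2\le\Lambda\sum_i\theta_i^2\le\delta_n^2$. By (2.7), the model $f_n+g_\theta$ lies in $\mathcal U$, and the Fisher information of one observation for $\theta_i$ is at most $(1-\varepsilon)^{-2}$.

Give the $\theta_i$ independent priors with density $\tau^{-1}\cos^2(\pi s/(2\tau))$ on $[-\tau,\tau]$. This density has information $\pi^2/\tau^2$. The van Trees inequality (Gill and Levit, 1995) bounds the quadratic Bayes risk of a real parameter from below by the reciprocal of the mean sample information plus the prior information. We apply it to each coordinate, given the others. With Bessel's inequality, this gives for every estimator
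$$\sup_{f\in\mathcal U}\mathbb E_f\|\tilde f-f\|^2\ge\frac{\sum_{i=1}^D\|\psi_i\|^2}{n(1-\varepsilon)^{-2}+\pi^2/\tau^2}.\tag{2.8}$$

To evaluate the numerator, note that $g(x)^2\le\big(\sum_{i=0}^D\psi_i(x)^2\big)\int g^2/\bar f$ for all $g\in\mathcal V$. Taking $g=\sqrt q\,K_m^\sigma(x,\cdot)$ and using Lemma A.2(ii), we get for each $x$
$$\sum_{i=0}^D\psi_i(x)^2\ge\frac{q(x)K_m^\sigma(x,x)^2}{\int K_m^\sigma(x,y)^2(q/\bar f)(y)\,dy}\sim c_d(\sigma m)^{d/2}\omega(x)\bar f(x).$$
The term $i=0$ contributes only $\|\psi_0\|^2\le\|f_o\|_\infty$ to the integral. We apply Fatou's lemma in (2.8) and then let $\Lambda\to\infty$. This yields
$$\liminf_n\mathcal R_n^{-1}\inf_{\tilde f}\sup_{f\in\mathcal U}\mathbb E_f\|\tilde f-f\|^2\ge(1-\varepsilon)^3\Big(\lim_n\frac{\sigma m}{k_n}\Big)^{d/2}v(f^*).$$
Let $\varepsilon\downarrow0$ and, if $\beta<\infty$, let $b\downarrow\beta$. In each line of (2.6), the limit in brackets tends to $\mathcal E(\beta)$. Taking the supremum over $f^*\in\mathcal U$ ends the proof. ∎

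**Other linear estimators.** The obliqueness of (2.3) is essential. Call an estimator $\tilde f$ *normal linear* if there is a deterministic bounded operator $T$ on $L^2(A)$, with $TT^*=T^*T$, such that
$$\langle\tilde f,g\rangle=\frac1n\sum_{i=1}^n(T^*g)(X_i)\quad\text{a.s., for each }g\in L^2(A).$$
This covers series estimators in any orthonormal system of $L^2(A)$ with any deterministic square-summable weights. It also covers convolution estimators on $\mathbb R^d$ whose kernel is square integrable with bounded Fourier transform, and their restrictions to $A$ if the kernel is symmetric. The operator may depend on $n$ and $\mathcal U$.

**Theorem 2.5.** *Every sequence of normal linear estimators satisfies*
$$\liminf_n\mathcal R_n^{-1}\sup_{f\in\mathcal U}\mathbb E_f\|\tilde f-f\|^2\ge v(\mathcal U).$$

*Proof.* By Theorem 2.1 we may assume $\beta>0$. We may also restrict attention to a subsequence along which the maximal risk is at most $C\mathcal R_n$. Since $\tilde f$ has mean $Tf$, we then have $\|(I-T)f\|^2\le C\mathcal R_n$ on $\mathcal U$.

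Fix $f^*\in\mathcal U$ and $\varepsilon\in(0,1/2)$, and let $m\sim(1-\varepsilon)k_n$. Take $f_o$ from Lemma B.1 with $Q=\varphi_0$, and take $\delta_n$ and $G_n$ from Lemma B.2(i). For large $n$ and all $|j|<m$, the functions $f_o+G_n$ and $f_o+G_n+\delta_n\varphi_j$ are multiples of elements of $\mathcal U$, with factors at most $2$. Subtracting them gives
$$\|(I-T^*)\varphi_j\|=\|(I-T)\varphi_j\|\le C\mathcal R_n^{1/2}/\delta_n\le n^{-\eta/2},$$
where the equality uses normality. Since $f^*$ and the $\varphi_j$ are uniformly bounded and $m=n^{o(1)}$, it follows that
$$n\,\mathbb E_{f^*}\|\tilde f-f^*\|^2\ge\sum_{|j|<m}\operatorname{Var}_{f^*}\big(T^*\varphi_j(X_1)\big)\ge\int K_m(x,x)f^*(x)\,dx-\|f^*\|^2-o(1).$$
By Lemma A.2, the right side is asymptotic to $c_dm^{d/2}v(f^*)$. Let $\varepsilon\downarrow0$ and take the supremum over $f^*$. ∎

## 3 Data-driven aggregation

**Aggregates of OSEs.** With data-driven weights, $\hat f_w=\sum_kw_k\hat f_k$ is not linear, so Theorem 2.5 does not apply to it. The same barrier nevertheless holds, even if the weights are chosen with knowledge of both the sample and $f$. The proof is in Appendix C.

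**Theorem 3.1.** *Let $\beta>0$, and let $f^*\in\mathcal U$ have finitely many non-zero coefficients. Then*
$$\liminf_n\mathcal R_n^{-1}\sup_{f\in\mathcal U}\mathbb E_f\Big[\inf_w\|\hat f_w-f\|^2\Big]\ge v(f^*),$$
*where the infimum is over all finitely supported probability vectors on $\mathbb N$.*

**Remark 3.2.** The density proportional to $\varphi_0$ always belongs to $\mathcal D$. In case **[H]**, every aggregate of OSEs therefore has maximal risk over $\mathcal D$ at least $\mathcal E(\beta)^{-d/2}+o(1)$ times the minimax risk. This includes model selection and the Bayesian weights of Brenner Miguel and Johannes (2020), for any penalty and any tuning constant. In case **[L]** we obtain the same factor locally, in shrinking neighbourhoods of any density in $\mathcal D$ with a finite expansion.

**Risk bounds.** We therefore enlarge the family to be aggregated. A tilted estimator can have infinite variance if the tails of $f$ are too heavy, so we clip the estimators and validate them on a vanishing fraction of the sample.

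For $n\ge16$ put
$$B:=\log\log n,\qquad n_2:=\lfloor n/(2B)\rfloor,\qquad n_1:=n-n_2,\qquad \kappa:=n_2/(8B^2).$$
Let $\mathcal M_n$ be the set of triples $\alpha=(t,\sigma,k)$ with $(t,\sigma)\in\Theta$, $2^{\lfloor B\rfloor}t\in\mathbb Z$ and $1\le k\le n^2$. Let $p_\alpha\propto k^{-2}$ be a probability vector on $\mathcal M_n$. Denote by $\hat f_\alpha^{(1)}$ the estimator (2.3) computed from $X_1,\dots,X_{n_1}$, and set
$$g_\alpha:=\min\big(\max(\hat f_\alpha^{(1)},0),B\big),\qquad\gamma_\alpha:=\|g_\alpha\|^2-\frac2{n_2}\sum_{i>n_1}g_\alpha(X_i).$$
Our estimator is
$$\hat f^\star:=\sum_{\alpha\in\mathcal M_n}\hat w_\alpha g_\alpha,\qquad \hat w_\alpha:=\frac{p_\alpha e^{-\kappa\gamma_\alpha}}{\sum_{\alpha'}p_{\alpha'}e^{-\kappa\gamma_{\alpha'}}}.$$
It depends on neither $W$ nor $L$. The next inequality is of a standard type (compare Catoni, 2004, and Juditsky et al., 2008). Appendix C contains a short proof.

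**Lemma 3.3.** *For every density $f$ with $\|f\|_\infty\le B$,*
$$\mathbb E_f\|\hat f^\star-f\|^2\le\frac{B+1}{B-1}\min_{\alpha=(t,\sigma,k)\in\mathcal M_n}\Big\{\mathbb E_f\|\hat f_\alpha^{(1)}-f\|^2+\frac{16B^2(B+\log k)}{n_2}\Big\}.$$

**Maximal risk bounds.** Adaptation costs nothing, in the rate or in the constant.

**Theorem 3.4.** *For every $W$ satisfying the Assumption, every $L>0$ and every $\mathcal U$,*
$$\sup_{f\in\mathcal U}\mathbb E_f\|\hat f^\star-f\|^2\sim\mathcal E(\beta)^{d/2}\,v(\mathcal U)\,\mathcal R_n.$$

*Proof.* The lower bound is contained in Theorem 2.1. Given $\varepsilon>0$, take $(t,\sigma)$ and $\lambda$ from Proposition 2.4, and let $k=\lceil\lambda k_{n_1}\rceil$. For large $n$ we have $(t,\sigma,k)\in\mathcal M_n$, and $\|f\|_\infty\le B$ on $\mathcal D$ by Lemma A.1. Moreover $\mathcal R_{n_1}\sim\mathcal R_n$. By (2.1), the remainder in Lemma 3.3 is $O((\log\log n)^4/n)=o(\mathcal R_n)$. The claim follows from Lemma 3.3 and Proposition 2.4. ∎

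## 4 Numerical illustration

For $d=1$, formula (2.2) gives the following asymptotic efficiencies of the best OSE. In dimension $d$ they are raised to the power $d$.

| $\beta$ in case **[H]** | $0$ | $1$ | $2$ | $4$ | $\infty$ |
|---|---|---|---|---|---|
| $\beta$ in case **[L]** | $0$ | $2$ | $4$ | $8$ | $\infty$ |
| $\mathcal E(\beta)^{1/2}$ | $1$ | $0.963$ | $0.887$ | $0.787$ | $0.707$ |

The last entry can be checked directly in case **[H]**. Both $\hat f_k$ and the Gram–Charlier estimator $\hat f_{1,1/2,k}$ take values in $S_k$ and are unbiased for every density in $S_k$. At the standard normal density $\phi$, the first has integrated variance asymptotic to $\sqrt{2k}/(\pi n)$. The second has integrated variance
$$\frac1n\sum_{j=1}^{k-1}\frac{\|\phi^{(j)}\|^2}{j!}=\frac1n\sum_{j=1}^{k-1}\frac{\Gamma(j+1/2)}{2\pi\,j!}\sim\frac{\sqrt k}{\pi n}.$$
Since $k_n$ grows only like a power of $\log n$, the table should not be read as a statement about small samples.

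## Appendix

### A Preliminaries

In dimension one the basis functions are
$$h_j(x)=(2^jj!\sqrt\pi)^{-1/2}H_j(x)e^{-x^2/2},\qquad \ell_j(x)=\sqrt2L_j(2x)e^{-x}.$$
We use the following classical facts (Olver et al., 2010, §§18.14, 18.16, 18.18). Both functions are bounded by $\sqrt2$. The zeros of $h_j$ satisfy $x^2\le2j+1$, and those of $\ell_j$ satisfy $0<x\le2j+1$. For complex $|z|<1$, the Mehler and Hille–Hardy formulas state that
$$\begin{aligned}\sum_jz^jh_j(x)h_j(y)&=\frac1{\sqrt{\pi(1-z^2)}}\exp\Big(-\frac{1+z^2}{1-z^2}\,\frac{x^2+y^2}2+\frac{2zxy}{1-z^2}\Big),\\ \sum_jz^j\ell_j(x)\ell_j(y)&=\frac2{1-z}\exp\Big(-\frac{1+z}{1-z}(x+y)\Big)\,I_0\Big(\frac{4\sqrt{zxy}}{1-z}\Big).\end{aligned}\tag{A.1}$$
The Bessel function satisfies $I_0(s)\le e^s$ for $s\ge0$, and $I_0(s)\sim e^s/\sqrt{2\pi s}$ as $s\to\infty$. Functions with a uniformly convergent expansion are identified with their continuous versions.

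For $0<s_1<s_2$ put
$$\Phi_{s_1,s_2}(x,y):=e^{-\frac{s_1+s_2}2(u(x)+u(y))}\times\begin{cases}\prod_ie^{(s_2-s_1)x_iy_i/2}&\textbf{[H]},\\ \prod_iI_0\big((s_2-s_1)\sqrt{x_iy_i}\big)&\textbf{[L]}.\end{cases}$$
Taking $z=e^{-b}$ in (A.1), multiplying over the coordinates and dilating, we find
$$M_b^\sigma(x,y):=\sum_je^{-b|j|}\varphi_j^\sigma(x)\varphi_j^\sigma(y)=C_{b,\sigma}\,\Phi_{\sigma t_b,\,\sigma/t_b}(x,y),\tag{A.2}$$
with $C_{b,1}\le C(1+1/b)^d$. Let $\rho(x,y)^2$ be $\sum_i(x_i-y_i)^2$ in case **[H]** and $\sum_i(\sqrt{x_i}-\sqrt{y_i})^2$ in case **[L]**. Completing squares gives
$$\Phi_{s_1,s_2}(x,x)\le q_{s_1}(x)^2,\qquad0\le\Phi_{s_1,s_2}(x,y)\le e^{-s_2\rho(x,y)^2/4}.\tag{A.3}$$

*Proof of Lemma 2.3.* The space with norm $\|\cdot\|_{b,\sigma}$ has reproducing kernel $M_b^\sigma$. Hence $|g(x)|\le\|g\|_bM_b(x,x)^{1/2}$, and (i) follows from (A.2) and (A.3).

With $t=t_b$, the definition of $\Phi$ gives
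$$\frac{\Phi_{t,1/t}(x,y)}{\sqrt{q(x)q(y)}}=\Phi_{t/2,\;1/t-t/2}(x,y).$$
By (2.2), $\sigma_bt_{b'}=t/2$ and $\sigma_b/t_{b'}=1/t-t/2$. Thus $M_b(x,y)/\sqrt{q(x)q(y)}$ is a constant multiple of $M_{b'}^{\sigma_b}(x,y)$. The former is the reproducing kernel of the space of functions $g/\sqrt q$ normed by $\|g\|_b$. A kernel determines its space and its norm, so (ii) follows. ∎

**Lemma A.1.** *There is a bounded function $F$ with $\int F(1+\omega)<\infty$ such that $|g|\le\|g\|_WF$ for all $g$. In particular, $f\le(L+2^d)^{1/2}F$ for all $f\in\mathcal D$.*

*Proof.* Take $F:=\sum_je^{-W(|j|)/2}|\varphi_j|$. Lemma 2.3(i) with $b=1/(1+|j|)$ shows that $\int|\varphi_j|(1+\omega)$ grows at most polynomially in $|j|$. On the other hand, $W(k)\ge k^{r/2}$ for large $k$. Finally, $a_0(f)^2\le2^d$ for any density. ∎

The next proof uses Karamata's polynomial approximation argument. Concentration statements like (ii), and their use for bounding Christoffel functions as in Section 2, go back to Nevai (1979).

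**Lemma A.2.** *Let $\sigma>0$ and $x\in A$.*

*(i) $K_k^\sigma(x,x)\le Ck^{d/2}\omega(x)$.*

*(ii) For every bounded continuous $\chi$, as $k\to\infty$,*
$$k^{-d/2}\int K_k^\sigma(x,y)^2\chi(y)\,dy\to c_d\sigma^{d/2}\omega(x)\chi(x).$$
*For $\chi=1$ the integral equals $K_k^\sigma(x,x)$.*

*(iii) If $N$ is odd, then $\limsup_kk^{-d/2}\sum_{|j|<k,\ |j|\in N\mathbb Z}\varphi_j(x)^2\le2\omega(x)/N$.*

*Proof.* By scaling we may take $\sigma=1$. From (A.1) and the behaviour of $I_0$,
$$M_b(x,x)\le Cb^{-d/2}\omega(x)\quad(b\le1),\qquad M_b(x,x)\sim(2\pi b)^{-d/2}\omega(x)\quad(b\downarrow0).$$
Since $K_k(x,x)\le eM_{1/k}(x,x)$, this proves (i).

For (ii), let $\mu_k$ be the measure that puts mass $k^{-d/2}\varphi_j(x)^2$ at $|j|/k$ for each $j$. Its Laplace transform at $l>0$ is $k^{-d/2}M_{l/k}(x,x)$, which tends to $(2\pi l)^{-d/2}\omega(x)$. This limit is the transform of the measure $\mu$ with $\mu[0,s]=c_d\omega(x)s^{d/2}$. By the continuity theorem, the finite measures $e^{-2s}\mu_k(ds)$ converge weakly to $e^{-2s}\mu(ds)$. As $\mu$ has no atoms, $\mu_k[0,1)\to\mu[0,1)$. This is (ii) for $\chi=1$.

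Given $\varepsilon>0$, the density of polynomials in $L^2$ of a finite measure on $[0,1]$ provides a finite sum $P(s)=\sum_{l\ge1}P_le^{-ls}$ with $\int(\mathbf 1_{[0,1)}-P)^2d\mu<\varepsilon$. By Parseval's identity and the weak convergence, for large $k$,
$$k^{-d/2}\Big\|K_k(x,\cdot)-\sum_lP_lM_{l/k}(x,\cdot)\Big\|^2=\int(\mathbf 1_{[0,1)}-P)^2d\mu_k<\varepsilon.$$
By (A.2) and (A.3), the $L^2$-norm of $M_{l/k}(x,\cdot)$ outside any fixed neighbourhood of $x$ tends to zero. Since $\varepsilon$ is arbitrary, so does the integral of $k^{-d/2}K_k(x,\cdot)^2$ outside that neighbourhood. This proves (ii).

The sum in (iii) is at most $e\sum_{|j|\in N\mathbb Z}e^{-|j|/k}\varphi_j(x)^2$. The latter series is the average of $\sum_jz^{|j|}\varphi_j(x)^2$ over the points $z=e^{-1/k}e^{2\pi il/N}$, $0\le l<N$. For $l\neq0$ these points stay away from $\pm1$, so the corresponding terms are bounded in $k$ by (A.1). The term $l=0$ gives the bound $e(2\pi)^{-d/2}\omega(x)/N\le2\omega(x)/N$. ∎

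**Lemma A.3.** *Let $\beta<b<\infty$ and $q=q_{t_b}$. Then $\|q\|_W<\infty$. For each odd $N$ there is a function $Q\ge q$ with $\|Q\|_W<\infty$ and $a_j(Q)=0$ whenever $|j|\notin N\mathbb Z$.*

*Proof.* At $y=0$, (A.1) gives
$$\sum_jz^{|j|}\varphi_j(0)\varphi_j=c(z)\exp\Big(-\frac{1+\zeta}{1-\zeta}\,u\Big),\qquad c(z)\neq0,$$
where $\zeta=z^2$ in case **[H]** and $\zeta=z$ in case **[L]**. Take $z=ie^{-b/2}$ and $z=-e^{-b/2}$, respectively. Then $\zeta<0$ and the right side is a multiple of $q$. Hence $|a_j(q)|\le Ce^{-b|j|/2}$, and $\|q\|_W<\infty$.

Averaging over the points $ze^{2\pi il/N}$ gives
$$\tilde Q:=\sum_{|j|\in N\mathbb Z}a_j(q)\varphi_j=\frac qN+\sum_{l=1}^{N-1}C_l\exp\Big(-\frac{1+\zeta_l}{1-\zeta_l}\,u\Big)$$
with complex constants $C_l$. Here $|\zeta_l|=|\zeta|$, and $\zeta_l\ne\zeta$ because $N$ is odd. Therefore
$$\operatorname{Re}\frac{1+\zeta_l}{1-\zeta_l}=\frac{1-|\zeta|^2}{|1-\zeta_l|^2}>t_b.$$
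It follows that $2N\tilde Q\ge q$ wherever $u$ is large enough. Adding a large multiple of $\varphi_0$ to $2N\tilde Q$ gives $Q$. ∎

### B Lemmas for the lower bounds

**Lemma B.1.** *Let $f^*\in\mathcal U$ and $\varepsilon\in(0,1)$, and let $Q\ge0$ satisfy $0<\|Q\|_W<\infty$. There are a density $f_o$ in the linear span of $f^*,\varphi_0,Q$ and constants $c,\varrho>0$ with the following properties.*

*(i) $f_o\ge(1-\varepsilon)f^*+cQ$.*

*(ii) Every $h\ge0$ with $\|h-f_o\|_W\le\varrho$ satisfies $h/\int h\in\mathcal U$.*

*Proof.* For small $s>0$ take
$$f_o:=(1-s-s^2)f^*+s\,\frac{\varphi_0}{\int\varphi_0}+s^2\frac Q{\int Q}.$$
Since $|\varphi_0|_W=0$, we have $|f_o|_W\le(1-s)\sqrt L+Cs^2<\sqrt L$. For small $s$ we also have $f_o\in\mathcal U$ and (i). By Lemma A.1, the map $h\mapsto h/\int h$ is continuous at $f_o$ for $\|\cdot\|_W$. This norm dominates both $\|\cdot\|$ and $|\cdot|_W$, which gives (ii). ∎

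**Lemma B.2.** *Let $\varepsilon\in(0,1/2)$ and $\delta_n=n^{\eta-1/2}$. If $\eta>0$ is small enough, the following sequences of sets are negligible:*

*(i) $\{g\in S_m:\|g\|\le\delta_n\}$, if $\beta>0$ and $m\sim(1-\varepsilon)k_n$;*

*(ii) $\{\sqrt{q_t}\,h:h\in S_m^\sigma,\ \|h\|\le\delta_n\}$, for $t,\sigma,m$ as in (2.6).*

*Proof.* If $m\sim(1-\varepsilon)k_n$, then for any $\beta$ and small $\eta$, (2.1) gives
$$\sup\{\|g\|_W:g\in S_{m+1},\ \|g\|\le\delta_n\}\le\delta_ne^{W(m)/2}=O(n^{-\eta}).\tag{B.1}$$

(i) In view of (B.1), we only have to find $G_n$. If $\beta<\infty$, pick $b\in(\beta,\beta/(1-\varepsilon))$. By Lemma 2.3(i),
$$|g|\le C\delta_ne^{bm/2}q_{t_b}=:G_n.$$
For small $\eta$ we have $\|G_n\|_W\to0$, by Lemma A.3.

If $\beta=\infty$, we may assume that $m$ is even. Fix $x$ and define $b\ge1$ by $e^{2b/\nu}=e+u(x)/m$. Then $(1-t_b)u(x)\le2e^{-2b/\nu}u(x)\le2m$. Since $\|g\|_b\le e^{bm/2}\delta_n$, Lemma 2.3(i) yields
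$$|g(x)|\le C\delta_ne^{2m}\big(e+u(x)/m\big)^{\nu m/4}e^{-u(x)}=:G_n(x).$$
The power is a polynomial of degree $m$ in $x$, so $G_n\in S_{m+1}$. It is also at most $e^{m+u/e}$, so $\|G_n\|\le C\delta_ne^{3m}$. Because $\beta=\infty$, we have $m=o(\log n)$, and (B.1) gives $\|G_n\|_W\to0$.

(ii) Write $g=\sqrt{q_t}\,h$. If $\beta\in\{0,\infty\}$, then $\sigma+t/2=1$, so $g\in S_m$ and $\|g\|\le\delta_n$. For $\beta=\infty$ apply (i). For $\beta=0$ use (B.1), the bound $|g|\le Cm^{d/2}\delta_nq_{t/2}$, and Lemma A.3.

If $0<\beta<\infty$, then $b'm\sim(1-\varepsilon)\log n$. For small $\eta$, Lemma 2.3(ii) gives
$$\|g\|_W\le C\|g\|_b\le Ce^{b'm/2}\delta_n\to0.$$
By Lemmas 2.3(i) and A.3, we can take $G_n=Ce^{b'm/2}\delta_nq_t$. ∎

### C Proofs for Section 3

*Proof of Theorem 3.1.* We construct a density with one detectable coefficient of degree close to $k_n$, and with most coefficients of lower degree equal to zero. An aggregate that keeps the former must keep the noise in the latter.

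Fix $\varepsilon\in(0,1/2)$ and an odd $N\ge3$, and let $f^*\in S_{k_0}$. Choose $m\sim(1-\varepsilon)k_n$ even and not divisible by $N$. Put $j_n:=(m,0,\dots,0)$ and $\delta_n=n^{\eta-1/2}$, with $\eta>0$ small. By (B.1), $\|\delta_n\varphi_{j_n}\|_W\to0$.

There is a fixed $Q>0$ with $\|Q\|_W<\infty$, whose coefficients vanish for $|j|\notin N\mathbb Z$, such that
$$\delta_n\varphi_{j_n}\ge-o(1)\,Q\quad\text{uniformly on }A.\tag{C.1}$$
If $\beta<\infty$, take $Q$ from Lemma A.3 with $b\in(\beta,\beta/(1-\varepsilon))$, and use $|\varphi_{j_n}|\le Ce^{bm/2}q_{t_b}$. If $\beta=\infty$, take $Q=\varphi_0$. In that case $\varphi_{j_n}/\varphi_0$ is a polynomial in $x_1$ of even degree with positive leading coefficient. It can be negative only between its extreme zeros, where its modulus is at most $Ce^{2m}=n^{o(1)}$ by the facts recalled in Appendix A. This proves (C.1).

Take $f_o$ from Lemma B.1, and let $f_n$ be the density proportional to $f_o+\delta_n\varphi_{j_n}$. For large $n$ we have
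$$f_n\in\mathcal U,\qquad f_n\ge(1-\varepsilon)^2f^*,\qquad a:=a_{j_n}(f_n)\ge\delta_n/2.$$
Moreover $a_j(f_n)=0$ for all $j$ in $J:=\{j:k_0\le|j|<m,\ |j|\notin N\mathbb Z\}$.

The $j$-th coefficient of $\hat f_w$ is $\lambda_{|j|}\hat a_j$, where $\lambda_l:=\sum_{k>l}w_k\in[0,1]$ is non-increasing in $l$. With $\Xi:=\sum_{j\in J}\hat a_j^2$, it follows that
$$\|\hat f_w-f_n\|^2\ge\lambda_m^2\,\Xi+(\lambda_m\hat a_{j_n}-a)^2.$$
Consider the event
$$\Omega:=\{\hat a_{j_n}\le(1+\varepsilon/2)a\}\cap\{\Xi\le\varepsilon^2a^2/4\}.$$
If $\lambda_m>1-\varepsilon$, the first term is at least $(1-\varepsilon)^2\Xi$. If $\lambda_m\le1-\varepsilon$, then on $\Omega$ the second term is at least $\varepsilon^2a^2/4\ge\Xi$. Hence
$$\inf_w\|\hat f_w-f_n\|^2\ge(1-\varepsilon)^2\,\Xi\,\mathbf 1_\Omega.$$

The $\varphi_j$ are uniformly bounded, and under $f_n$ the $\hat a_j$, $j\in J$, are centred. The inequalities of Chebyshev and Markov give $\mathbb P_{f_n}(\Omega^c)\le Cm^dn^{-2\eta}$. The fourth moment bound for means of bounded variables gives $\mathbb E_{f_n}\Xi^2\le Cm^{2d}n^{-2}$. By the Cauchy–Schwarz inequality, $\mathbb E_{f_n}[\Xi\mathbf 1_{\Omega^c}]=o(1/n)$.

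Finally, $n\,\mathbb E_{f_n}\Xi=\int f_n\sum_{j\in J}\varphi_j^2$. Fatou's lemma and parts (ii) and (iii) of Lemma A.2 yield
$$\liminf_nm^{-d/2}\,n\,\mathbb E_{f_n}\Xi\ge(1-\varepsilon)^2(c_d-2/N)\,v(f^*).$$
Let $N\to\infty$ and $\varepsilon\downarrow0$. ∎

*Proof of Lemma 3.3.* We condition on $X_1,\dots,X_{n_1}$ and fix $o=(t,\sigma,k)\in\mathcal M_n$. Put $D_\alpha:=\|g_\alpha-f\|^2$. For $i>n_1$ let
$$Y_{\alpha,i}:=\frac{(g_\alpha-g_o)(X_i)}{4B^2},\qquad Z_\alpha:=\sum_{i>n_1}(Y_{\alpha,i}-\mathbb EY_{\alpha,i}).$$
Then $\kappa(\gamma_\alpha-\gamma_o)=\kappa(D_\alpha-D_o)-Z_\alpha$.

We have $|Y_{\alpha,i}|\le1$. Since $f\le B$, we also have $n_2\mathbb EY_{\alpha,i}^2\le\kappa(D_\alpha+D_o)/B$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ therefore gives
$$\mathbb E\exp\{Z_\alpha-\kappa(D_\alpha+D_o)/B\}\le1.$$
Using $\hat w_\alpha\le(p_\alpha/p_o)e^{-\kappa(\gamma_\alpha-\gamma_o)}$ and summing over $\alpha$, we obtain
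$$\mathbb E\sum_\alpha\hat w_\alpha\exp\big\{\kappa(1-1/B)D_\alpha-\kappa(1+1/B)D_o\big\}\le1/p_o.$$
By Jensen's inequality and the convexity of the squared norm,
$$(1-1/B)\,\mathbb E\|\hat f^\star-f\|^2\le(1+1/B)D_o+\kappa^{-1}\log(1/p_o).$$
Since $0\le f\le B$, clipping does not increase the distance to $f$, so $D_o\le\|\hat f_o^{(1)}-f\|^2$. At most $2^{B+1}$ pairs $(t,\sigma)$ occur in $\mathcal M_n$, so $\log(1/p_o)\le2(B+\log k)$. Taking expectations over the first subsample gives the claim. ∎
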